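# The Limits of Covariate Concatenation in Mixed Matrix Completion for Survey Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates are often brought into matrix completion by appending them to the unknown matrix and penalizing the nuclear norm of the result. We determine what this can achieve for an $n\times L$ survey matrix with $L\le n$. We assume bounded exponential-family parameters, non-informative sampling, comparable weights, and independent item response with probabilities bounded away from zero. A Poisson loss is continued quadratically outside the parameter range.

For every appended matrix, and every parameter matrix of rank at most $\min(L/2,n/\log^3n)$, we give a formula for the squared error that is exact up to constants once the penalty exceeds the noise level. The lower bound allows data-driven tuning, and the upper bound uses a soft entrywise constraint. The formula identifies the best rate attainable with any choice of features.

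For a balanced categorical covariate with $D\le n/2$ levels, the limitation extends to every convex orthogonally invariant penalty. Over rank-one matrices determined by the covariate, the worst-case mean squared error is at least of order $\min(1/L,D/n)$ for every feature map. A nonconvex penalty of the concatenated matrix attains the minimax rate $(D+L)/(nL)$. When $D=L=\sqrt n$, these rates are $n^{-1/2}$ and $n^{-1}$.

## 1 Introduction

A large survey records demographic variables for all its subjects, while many questionnaire items go unanswered. The items share a few latent factors, and those factors depend on the demographic variables. A good imputation method should exploit both facts.

Matrix completion exploits the first. For $n$ subjects, $L\le n$ items, rank $r$ and a fixed response rate, the optimal mean squared error is of order $r/L$ (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Klopp, 2015). Sampling more subjects does not reduce it, which is why covariates matter. One line of work models them explicitly, through inductive completion (Xu et al., 2013; Chiang et al., 2015), regression with a low-rank residual (Mao et al., 2019; Fouda et al., 2026), or sieve projection (Fan et al., 2016; Agarwal et al., 2026). Another appends the $n\times D$ covariate matrix $X$ to the unknown matrix $Z$ and penalizes $\|[X,Z]\|_*$ (Goldberg et al., 2010; Alaya and Klopp, 2019).

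Mao, Wang, Wang and Yang (2024) take the second route for mixed-type survey data, with the aim of capturing nonlinear dependence on the covariates. Their error bound is at least of order $\operatorname{rank}([X,Z^*])\log(n+L)/L$, so it shows no gain from $X$. This leaves open whether the analysis or the estimator is responsible.

This paper answers that question under the assumptions of Section 3: non-informative sampling, and constant bounds on weights, response probabilities, parameters and curvature. Let any matrix $F$ be appended, and let the penalty level $\tau$ exceed a constant multiple of $\sqrt n$. Theorem 1 shows that

$$\|\widehat Z-Z^*\|_F^2\asymp \tau^2\operatorname{tr}\{Z^{*\top}(FF^\top+Z^*Z^{*\top}+\tau^2I)^{-1}Z^*\}+L\operatorname{tr}\{FF^\top(FF^\top+\tau^2I)^{-1}\}. \tag{1}$$

The upper bound uses a soft entrywise constraint, and the lower bound needs a mild rank condition. It follows that standardized covariates give no gain in rate when the factors are strong (Corollary 1). The best possible features perform like a separate regression for each item, with low-rank completion of the residual (Theorem 2). For a balanced categorical covariate, no other convex function of the singular values does better (Theorem 3), although a nonconvex one does (Theorem 4).

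We know of no earlier lower bound for the concatenated penalty. The closest results are the following.

- Bellec (2018) bounds the error of seminorm-penalized least squares from below by a noise barrier and a large-signal bias, also under data-driven tuning. The two terms of (1) play these roles. Our penalty is not a seminorm in $Z$, and (1) needs no signal-strength condition.
- Oymak et al. (2015) show that combining norms for simultaneous structures can be no better than using the best single norm. Theorem 3 has the same flavor, but its obstruction comes from concatenation and its proof is different.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. Singular values $\sigma_k(\cdot)$ are in decreasing order, and $\preceq$ is the semidefinite order. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. Positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line. Mean squared error means $\|\widehat Z-Z^*\|_F^2/(nL)$.

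## 2 Methodology

### 2.1 Problem Formulation

A sample of $n$ subjects is drawn from a population of size $N$ with inclusion probabilities $\pi_i$. Throughout, we condition on the sample and its covariates, and we take $2\le L\le n$. The answer $y_{ij}$ of subject $i$ to item $j$ has density

$$h_j(y)\exp\{yz^*_{ij}-g_j(z^*_{ij})\},$$

where the family may vary with $j$. It is observed when $r_{ij}=1$ and missing when $r_{ij}=0$. The target is $Z^*=(z^*_{ij})$.

Given weights $w_{ij}$ and $\rho\in\{0,1\}$, define

$$\ell_\rho(Z)=\sum_{i,j}w_{ij}r_{ij}\{\bar g_j(z_{ij})-y_{ij}z_{ij}\}+\frac\rho2\sum_{i,j}(|z_{ij}|-\beta)_+^2 .$$

Here $\beta$ bounds the entries of $Z^*$. For Gaussian and Bernoulli items, $\bar g_j=g_j$. For Poisson items, $\bar g_j$ continues $g_j$ quadratically outside a neighborhood of $[-\beta,\beta]$.

### 2.2 Concatenation Estimators

Let $F$ be a fixed matrix with $n$ rows, such as $X$, a multiple of $X$, or a nonlinear basis expansion. We study

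$$\widehat Z\in\arg\min_{Z\in\mathbb R^{n\times L}}\ \ell_\rho(Z)+\tau\|[F,Z]\|_* \tag{2}$$

and, for a real-valued function $\Phi$ that depends only on the singular values,

$$\widehat Z\in\arg\min_{Z\in\mathbb R^{n\times L}}\ \ell_\rho(Z)+\tau\,\Phi([F,Z]). \tag{3}$$

Apart from the Poisson continuation, the estimator of Mao et al. (2024) is (2) with $F=X$, $\rho=0$ and $w_{ij}=n/(N\pi_i\widehat p_{ij})$. The $\widehat p_{ij}$ are fitted response probabilities, and our $\tau$ is $nL$ times theirs.

**Remark 1.** The proof in Mao et al. (2024) treats the estimator as entrywise bounded. Taking $\rho=1$ imposes such a bound softly. Whenever their estimator satisfies $\|\widehat Z\|_\infty\le\beta$, it solves (2) for both values of $\rho$, because the optimality conditions coincide. Our lower bounds hold for both values. Our upper bounds are proved for $\rho=1$.

## 3 Theoretical Guarantee

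We work under four assumptions.

**Assumption 1.** The weights may depend on $R=(r_{ij})$ but not on the answers, and $0<w_L\le w_{ij}\le w_U$ for constants $w_L,w_U$.

**Assumption 2.** The variables $y_{ij}$ and $r_{ij}$ are mutually independent. The probabilities $p_{ij}=\mathbb P(r_{ij}=1)$ do not depend on $Z^*$ and are at least a constant $p_{\min}>0$.

**Assumption 3.** $\|Z^*\|_\infty\le\beta$ for a constant $\beta>0$.

**Assumption 4.** There are positive constants $\epsilon_0,\kappa_L,\kappa_U$ such that $\kappa_L\le g_j''\le\kappa_U$ on $[-\beta-\epsilon_0,\beta+\epsilon_0]$. The function $\bar g_j$ equals $g_j$ there, is convex, and has a $\kappa_U$-Lipschitz derivative on $\mathbb R$.

Assumption 1 covers comparable design weights combined with fitted response probabilities that are trimmed away from zero. Assumption 2 allows heterogeneous missingness of any form, including stratum-specific logistic models. Since we condition on the sample, it excludes designs that select on the noise in the answers. Assumptions 3 and 4 are the usual boundedness conditions.

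Let $E$ have entries $w_{ij}r_{ij}\{y_{ij}-g_j'(z^*_{ij})\}$, and write $\nabla\ell_\rho(Z)=A(Z)-E$. With $\Delta=Z-Z^*$, smoothness and convexity give

$$\|A(Z)\|_F\le C\|\Delta\|_F,\qquad \langle A(Z),\Delta\rangle\ge0. \tag{4}$$

Define $q(M)\ge0$ by $q(M)^2=\sum_{r_{ij}=1}M_{ij}^2+\sum_{r_{ij}=0}(|M_{ij}|-2\beta)_+^2$. For $\rho=1$,

$$\min\{\langle A(Z),\Delta\rangle,\ \ell_1(Z)-\ell_1(Z^*)+\langle E,\Delta\rangle\}\ge c\,q(\Delta)^2. \tag{5}$$

Indeed, the summand of an observed entry is strongly convex on $\mathbb R$, and a missing entry satisfies $(|z_{ij}|-\beta)_+\ge(|\Delta_{ij}|-2\beta)_+$.

Put $K=FF^\top$, $P=K(K+\tau^2I)^{-1}$ and $B=I-P$, and let

$$b(Z)=\tau^2\operatorname{tr}\{Z^\top(K+ZZ^\top+\tau^2I)^{-1}Z\},\qquad V=L\operatorname{tr}P,\qquad \mathcal E_\tau=b(Z^*)+V.$$

Thus $\mathcal E_\tau$ is the right side of (1). Both traces are sums of ridge leverage scores in the sense of Alaoui and Mahoney (2015). Lemmas S1–S3, used below, are proved in the Supplementary Materials.

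**Theorem 1.** *Suppose Assumptions 1–4 hold. There is a constant $C_0\ge1$ with the following property, where $\tau_0=C_0\sqrt n$. For each fixed $F_0$, with probability at least $1-C/L$, both statements below hold simultaneously for all $F=tF_0$ with $t\ge0$, all $\tau>0$ and all minimizers in (2).*

*(a) If $\rho=1$ and $\tau\ge\tau_0$, then $\|\widehat Z-Z^*\|_F^2\le C\mathcal E_\tau$.*

*(b) If $\rho\in\{0,1\}$ and*

$$\operatorname{rank}(Z^*)\le\min\{L/2,\ n/\log^3n\}, \tag{6}$$

*then $\|\widehat Z-Z^*\|_F^2\ge c\,\mathcal E_{\max(\tau,\tau_0)}$.*

*Proof.* Fix an eigenbasis of $F_0F_0^\top$, ordered by decreasing eigenvalue, and let $\Pi_k$ project onto its first $k$ vectors. Let $Q$ project onto the row space of $Z^*$, and let $\Pi_k'$ project onto the column space of $\Pi_k^\perp Z^*$.

Apply Lemma S1, using part (iii) for $k=1,2,4,\dots$ and $k=n$, and monotonicity for other $k$. With probability at least $1-C/L$, for all $k$,

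$$\|E\|\le C\sqrt n,\qquad \|\Pi_kE\|_F^2\le CkL,$$

and, under (6),

$$\|\Pi_kEQ^\perp\|_F^2\ge ckL,\qquad \|\Pi_k'EQ\|\le C\sqrt{n/\log n}. \tag{7}$$

By a union bound, we may also assume that the first form of Lemma S2 holds for all pairs $(\Pi_k,s)$. This event does not depend on $t$ or $\tau$, and the rest of the proof is deterministic. Since $P$ is a nonnegative combination of the $\Pi_k$,

$$\|P^{1/2}E\|_F^2\le CV,\qquad\text{and under (6),}\quad \|P^{1/2}EQ^\perp\|_F^2\ge cV. \tag{8}$$

For any $Z$, define

$$\Omega_Z=(K+ZZ^\top)^{1/2},\quad H_Z=\Omega_Z(\Omega_Z+\tau I)^{-1},\quad \Theta(Z)=B^{1/2}Z(\tau^2I+Z^\top BZ)^{-1/2}.$$

Write $\Delta,A,\Omega,H$ for the values at $\widehat Z$. A subgradient $\Gamma$ of $\tau\|\cdot\|_*$ at $M$ satisfies $\|\Gamma\|\le\tau$ and $(MM^\top)^{1/2}\Gamma=\tau M$. Optimality says that $E-A$ is the last block of such a $\Gamma$ at $[F,\widehat Z]$. Hence

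$$\|E-A\|\le\tau,\qquad \Omega(E-A)=\tau\widehat Z,\qquad H(E-A)=(I-H)\widehat Z. \tag{9}$$

*Part (a).* Put $\epsilon=\|E\|/\tau\le C/C_0$, and take $C_0$ large enough that $\epsilon\le1/2$. Until the last step, constants do not depend on $C_0$. By (8) and Lemma S3(i)–(ii), every $Z$ satisfies

$$\|H_ZE\|_F\le C\sqrt V+\epsilon\sqrt{b(Z)}\le C\sqrt{\mathcal E_\tau}+\epsilon\|Z-Z^*\|_F. \tag{10}$$

We first treat a denoising problem. Let $\widetilde Z=Z^*+\widetilde\Delta$ minimize $\frac12\|Z-Z^*-E\|_F^2+\tau\|[F,Z]\|_*$. It satisfies (9) with $A$ replaced by $\widetilde\Delta$, so

$$\|\widetilde\Delta\|\le2\tau,\qquad \widetilde\Delta=H_{\widetilde Z}E-(I-H_{\widetilde Z})Z^*.$$

The first bound gives $Z^*Z^{*\top}\preceq2\widetilde Z\widetilde Z^\top+8\tau^2I$. Therefore

$$(I-H_{\widetilde Z})^2\preceq\tau^2(\Omega_{\widetilde Z}^2+\tau^2I)^{-1}\preceq9\tau^2(\Omega_{Z^*}^2+\tau^2I)^{-1},$$

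and $\|(I-H_{\widetilde Z})Z^*\|_F^2\le9b(Z^*)$. Together with (10), this yields $\|\widetilde\Delta\|_F\le C\sqrt{\mathcal E_\tau}$.

Monotonicity of the subdifferential of the penalty gives $\langle\widetilde\Delta-A,\Delta-\widetilde\Delta\rangle\ge0$. By (4) and (5),

$$c\,q(\Delta)^2\le\langle A,\Delta\rangle\le\langle\widetilde\Delta,\Delta+A\rangle\le C\sqrt{\mathcal E_\tau}\,\|\Delta\|_F. \tag{11}$$

Next we show that $\Delta$ is close to a low-dimensional set. Fix $\eta\in(0,1/2]$, and let $k$ count the eigenvalues of $K$ above $\eta^2\tau^2$. Lemma S3(iii) gives three facts:

- $kL\le2V/\eta^2$.
- $\Pi_k^\perp Z^*$ is within Frobenius distance $2\sqrt{b(Z^*)}$ of a matrix of rank at most $4b(Z^*)/\tau^2$.
- At most $4b(\widehat Z)/(\eta\tau)^2$ singular values of $\Pi_k^\perp\widehat Z$ exceed $\eta\tau$.

Remove the left singular vectors of those large singular values from the range of $\Pi_k^\perp$, and let $\Lambda$ project onto what remains. Then $\|\Lambda\Omega\|^2=\|\Lambda(K+\widehat Z\widehat Z^\top)\Lambda\|\le2\eta^2\tau^2$. By (9),

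$$\tau\Lambda\widehat Z=\Lambda(\Omega+\tau I)HE-\Lambda\Omega A,$$

so $\|\Lambda\widehat Z\|_F\le2\|HE\|_F+2\eta\|A\|_F$. Now use (4), (10) and $b(\widehat Z)\le2\mathcal E_\tau+2\|\Delta\|_F^2$. For some integer $s\le C(\mathcal E_\tau+\|\Delta\|_F^2)/(\eta\tau)^2$, the distance from $\Delta$ to $\{M:\operatorname{rank}(\Pi_k^\perp M)\le s\}$ is at most

$$C\sqrt{\mathcal E_\tau}+C(\epsilon+\eta)\|\Delta\|_F.$$

Lemma S2, (11) and $\tau\ge C_0\sqrt n$ then give

$$\|\Delta\|_F\le C\mathcal E_\tau^{1/4}\|\Delta\|_F^{1/2}+\frac C\eta\sqrt{\mathcal E_\tau}+C\Big(\eta+\frac1{\eta C_0}\Big)\|\Delta\|_F.$$

Choose $\eta$ small and then $C_0$ large, so that the last coefficient is at most $1/2$. This proves (a).

*Part (b).* Put $\delta=\|\Delta\|_F+\|A\|_F$. By (4), it suffices to bound $\delta$ from below. From (7) and (9),

$$c\sqrt{nL}\le\|E\|_F\le\tau\sqrt L+\delta.$$

So there is $c_0>0$ such that $\delta^2\ge cnL$ whenever $\tau\le c_0\sqrt n$. This settles that range, since $\mathcal E_{\tau_0}\le(\beta^2+1)nL$. Also $\mathcal E_{a\tau}\le a^2\mathcal E_\tau$ for $a\ge1$. It therefore remains to prove $\mathcal E_\tau\le C\delta^2$ for $\tau\ge c_0\sqrt n$.

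Multiply the last identity in (9) by $Q^\perp$, and use $Z^*Q^\perp=0$. This gives $\|HEQ^\perp\|_F\le\delta$. By Lemma S3(ii) and (8),

$$V\le C\delta^2. \tag{12}$$

For the other term, Lemma S3(i)–(ii) and (9) give

$$\sqrt{b(Z^*)}\le\sqrt2\,\|H(E-A)\|_F+\delta\le\sqrt2\,\|HEQ\|_F+C\delta. \tag{13}$$

Fix $\eta\in(0,1]$, and again let $k$ count the eigenvalues of $K$ above $\eta^2\tau^2$. Then $\|H\Pi_kEQ\|_F\le C\sqrt{kL}\le C\delta/\eta$. By Lemma S3(i)–(ii), (8), (12) and $\|E\|\le C\tau$,

$$\|H\Pi_k^\perp EQ\|_F\le C\delta+\|\Theta(Z^*)^\top B^{1/2}\Pi_k^\perp EQ\|_F.$$

Let $W=\Pi_k^\perp Z^*(\tau^2I+Z^{*\top}BZ^*)^{-1/2}$. The last norm equals $\|(W-PW)^\top EQ\|_F$. On the range of $\Pi_k^\perp$ we have $P\preceq\eta^2I$ and $B\succeq I/2$. Since $B^{1/2}W=\Pi_k^\perp\Theta(Z^*)$, it follows that $\|W\|_F\le\sqrt{2b(Z^*)}/\tau$. The columns of $W$ lie in the range of $\Pi_k'$, so (7) gives

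$$\|(W-PW)^\top EQ\|_F\le\|W\|_F\big(\|\Pi_k'EQ\|+\eta^2\|E\|\big)\le C\{(\log n)^{-1/2}+\eta^2\}\sqrt{b(Z^*)}.$$

We may assume that $L$, and hence $n$, exceeds any fixed constant, since otherwise the probability claim is void. For small $\eta$, the last expression is then at most $\sqrt{b(Z^*)}/2$. Substitution in (13) gives $b(Z^*)\le C\delta^2$. ∎

The first consequence concerns the choice $F=X$ of Mao et al. (2024), who standardize the covariates in their application.

**Corollary 1.** *Suppose Assumptions 1–4 hold, $F=X$ has $D\ge1$ columns, and $Z^*$ has rank $r$. With probability at least $1-C/L$, the following hold for (2).*

*(a) With $\rho=1$ and $\tau=\tau_0$, the mean squared error is at most $C(r/L+D/n)$.*

*(b) If each column of $X$ has squared norm $n$, $\sigma_r^2(Z^*)\ge nD$, and (6) holds, then the mean squared error is at least $cr/L$ for every $\tau>0$ and $\rho\in\{0,1\}$.*

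*Proof.* Part (a) follows from $b(Z^*)\le r\tau^2$ and $V\le DL$. In (b), $K\preceq nDI$. For $\tau\ge\sqrt n$ this gives

$$b(Z^*)\ge\sum_{k\le r}\frac{\tau^2\sigma_k^2(Z^*)}{nD+\tau^2+\sigma_k^2(Z^*)}\ge\frac{rn}3. \qquad∎$$

Part (a) removes the logarithm from the earlier bound and lowers the cost of each covariate from $1/L$ to $1/n$. Part (b) shows that $r/L$ cannot be improved, even when $Z^*$ is exactly linear in $X$. The rate $r/L$ is already attained with $F=0$. For strong factors, $\sigma_r^2(Z^*)\asymp nL/r$, and the singular value condition holds once $rD\le cL$.

We now optimize over the appended matrix. For a projector $\Pi$ on $\mathbb R^n$ and a class $\mathcal Z$ of matrices, let

$$\mathcal W(\Pi,Z)=L\operatorname{rank}(\Pi)+\sum_l\min\{n,\sigma_l^2(\Pi^\perp Z)\},\qquad \mathcal W(\mathcal Z)=\inf_\Pi\sup_{Z\in\mathcal Z}\mathcal W(\Pi,Z).$$

**Theorem 2.** *Suppose Assumptions 1–4 and (6) hold for every member of a nonempty class $\mathcal Z$.*

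*(a) For each $F_0$ there is $Z^*\in\mathcal Z$ such that, with probability at least $1-C/L$, every minimizer in (2) satisfies $\|\widehat Z-Z^*\|_F^2\ge c\,\mathcal W(\mathcal Z)$. This holds simultaneously for all $F=tF_0$ with $t\ge0$, all $\tau>0$ and $\rho\in\{0,1\}$.*

*(b) For each $\Pi$ and $Z^*\in\mathcal Z$, the choice $F=n\Pi$, $\tau=\tau_0$, $\rho=1$ gives $\|\widehat Z-Z^*\|_F^2\le C\,\mathcal W(\Pi,Z^*)$ with probability at least $1-C/L$.*

*Proof.* (a) Lemma S3(iii) with $\eta=1$ gives $4\mathcal E_\tau\ge\min_k\mathcal W(\Pi_k,Z^*)$ for all $\tau\ge\sqrt n$. Put $w=\mathcal W(\mathcal Z)\le nL$ and $k_0=\lfloor w/(2L)\rfloor$, and choose $Z^*$ with $\mathcal W(\Pi_{k_0},Z^*)\ge3w/4$.

For $k\le k_0$, the sum in $\mathcal W(\Pi_k,Z^*)$ is at least $w/4$, because it is nonincreasing in $k$. For $k>k_0$, the term $kL$ is at least $w/2$. Now apply Theorem 1(b).

(b) Here $V\le L\operatorname{rank}(\Pi)$ and $\|B^{1/2}Z^*-\Pi^\perp Z^*\|_F\le\tau_0\|\Pi Z^*\|_F/n$. The last quantity is at most $C\sqrt L$, and it vanishes if $\Pi=0$. By Lemma S3(i),

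$$b(Z^*)\le2\sum_l\min\{\tau_0^2,\sigma_l^2(\Pi^\perp Z^*)\}+CL\operatorname{rank}(\Pi).$$

Now apply Theorem 1(a). ∎

Each feature direction therefore costs $L$ parameters, one for each item, however small the rank of $Z^*$ is. This is the parameter count of the column-space decomposition of Mao et al. (2019).

Next we allow other penalties. Consider a *balanced categorical covariate*, which divides the sample into $D\le n/2$ groups of equal size. Let $X$ be the matrix of group indicators, and let $\Pi=(D/n)XX^\top$ project onto its column space. The condition $\Pi F=F$ says exactly that row $i$ of $F$ is a function of the covariate of subject $i$.

**Theorem 3.** *Suppose Assumptions 1–4 hold and the covariate is balanced categorical. Fix $\rho\in\{0,1\}$, a matrix $F$ with $\Pi F=F$, and a convex real-valued $\Phi$ that depends only on singular values. There is $\xi\in\{-1,1\}^D$ such that, under $Z^*=\beta X\xi\mathbf 1_L^\top$ and with probability at least $1-C/L$, every minimizer in (3) for every $\tau>0$ satisfies*

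$$\|\widehat Z-Z^*\|_F^2\ge c\min(n,DL).$$

*The constants do not depend on $F$ or $\Phi$.*

*Proof.* The idea is to compare the solutions for different signals. If all are accurate, then one of them barely shrinks any vector $X\xi$. That solution must retain the noise in the column space of $X$.

Put $\theta=\beta\sqrt{nL}$, $e_\xi=X\xi/\sqrt n$, $v=\mathbf 1_L/\sqrt L$ and $Q=vv^\top$, so that the signal is $\theta e_\xi v^\top$. Let $\eta>0$ be small and set $\delta=\eta^3\min(n,DL)^{1/2}$. Constants below do not depend on $\eta$. We take $\eta$ small enough that $\delta\le\theta/2$ and $\eta\le1/2$.

With $\Psi=\sqrt{D/n}\,X^\top E$, let $\mathcal G_\xi$ be the event that

$$\|E\|_F\le C\sqrt{nL},\qquad \|\Pi^\perp E\|_F\ge c\sqrt{nL},\qquad \|\Pi EQ^\perp\|_F\ge c\sqrt{DL},$$

$$|e_\xi^\top Ev|\le\delta,\qquad \sum_{l,j}\Psi_{lj}^4\le CDL.$$

Given $R$, the entries of $\Psi$ are independent and have bounded eighth moments. Lemma S1(iii) and Chebyshev's inequality show that $\mathcal G_\xi$ has probability at least $1-C/(\eta^6L)$ under signal $\xi$.

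Suppose that for every $\xi$ there are an outcome in $\mathcal G_\xi$, a level $\tau_\xi$ and a minimizer $\widehat Z_\xi$ with $\|\Delta\|_F+\|A\|_F\le\delta$. We derive a contradiction for a small constant $\eta$. By (4), this proves the theorem.

*Step 1: structure of one solution.* Fix $\xi$ and put $\widehat M=[F,\widehat Z_\xi]$. There is a subgradient $\Gamma=[\Gamma_1,G]$ of $\tau_\xi\Phi$ at $\widehat M$ with $G=E-A$. A subgradient of a convex function of singular values has an ordered singular value decomposition in common with its argument (Lewis, 1995). Thus

$$\widehat M=\sum_k\sigma_ku_kv_k^\top,\qquad \Gamma=\sum_k\gamma_ku_kv_k^\top,$$

where both $(\sigma_k)$ and $(\gamma_k)$ are nonnegative and nonincreasing. In particular, $u_k^\top\Gamma=(\gamma_k/\sigma_k)u_k^\top\widehat M$ when $\sigma_k>0$. Consequently

$$0\le\nu_\xi:=\sum_{\sigma_k>0}\frac{\gamma_k}{\sigma_k}\|u_k^\top\widehat Z_\xi\|^2=\langle G,\widehat Z_\xi\rangle=\langle E-A,\theta e_\xi v^\top+\Delta\rangle\le C\theta\delta. \tag{14}$$

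Let $J=\{k:\sigma_k\ge\eta\theta\}$, which is nonempty, and put $U=\sum_{k\in J}u_ku_k^\top$. Since $\Pi^\perp\widehat M=[0,\Pi^\perp\Delta]$,

$$\|\Pi^\perp U\|\le\delta/(\eta\theta)\le C\eta^2. \tag{15}$$

Let $\gamma_*=\min_{k\in J}\gamma_k$. The ordering gives $\|U^\perp G\|\le\gamma_*$. Writing $E=UG+U^\perp G+A$, we get

$$c\sqrt{nL}\le\|\Pi^\perp E\|_F\le C\eta^2\sqrt{nL}+\gamma_*\sqrt L.$$

Hence $\gamma_*\ge c\sqrt n$ for small $\eta$.

*Step 2: each signal lies where $F$ is large.* Let $\Pi_+$ be the spectral projector of $K=FF^\top$ for eigenvalues at least $\theta^2$. Put $z=\widehat Z_\xi v$, so that $\|z-\theta e_\xi\|\le\delta$. Split $z=z_1+z_2+z_3$ along the $u_k$, according to whether $\sigma_k<\eta\theta$, $\eta\theta\le\sigma_k\le\theta/\eta$, or $\sigma_k>\theta/\eta$.

- We have $\|z_1\|\le\|U^\perp\widehat M\|\le\eta\theta$.
- By (14), $\|z_2\|^2\le\nu_\xi\theta/(\eta\gamma_*)\le C\eta^2\theta^2$.
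- We can write $z_3=\widehat Mx$ with $\|x\|\le2\eta$. Since $\|\Pi_+^\perp\widehat M\|\le3\theta$, this gives $\|\Pi_+^\perp z_3\|\le6\eta\theta$.

So the vector $\zeta_\xi=\Pi_+z$, whose norm is at most $2\theta$, satisfies

$$\|\zeta_\xi-\theta e_\xi\|\le C\eta\theta,\qquad \zeta_\xi=Fa_\xi\ \text{ for some }\|a_\xi\|\le2. \tag{16}$$

*Step 3: comparison of solutions.* Choose $\xi_0$ with the smallest $\tau_\xi$. From now on, symbols without a subscript $\xi$ refer to that solution. For any $\xi$, put $\lambda=\{1+(1+\|a_\xi\|^2)^{1/2}\}^{-1}\ge1/4$. Then $(I+\lambda a_\xi a_\xi^\top)^2=I+a_\xi a_\xi^\top$. Therefore

$$M'=[F+\lambda\zeta_\xi a_\xi^\top,\ 0]\qquad\text{and}\qquad[F,\ \zeta_\xi v^\top]$$

have the same singular values.

The second matrix is the average of the four matrices $[F,O_1\widehat Z_\xi O_2]$ with $O_1\in\{I,2\Pi_+-I\}$ and $O_2\in\{I,2Q-I\}$. Each has the singular values of $[F,\widehat Z_\xi]$, because $O_1$ commutes with $K$. Similarly, $[F,0]$ is the average of $[F,\pm\widehat Z]$. Convexity and the subgradient inequality at $[F,\widehat Z_\xi]$ give

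$$\Phi(M')\le\Phi([F,\widehat Z_\xi])\le\Phi([F,0])+\nu_\xi/\tau_\xi\le\Phi(\widehat M)+\nu_\xi/\tau.$$

The subgradient inequality at $\widehat M$ gives $\tau\Phi(M')\ge\tau\Phi(\widehat M)+\lambda\zeta_\xi^\top\Gamma_1a_\xi-\nu$. Since $u_k^\top\zeta_\xi=0$ when $\sigma_k=0$, the two bounds yield

$$\sum_{\sigma_k>0}\frac{\gamma_k}{\sigma_k}(u_k^\top\zeta_\xi)^2=\zeta_\xi^\top\Gamma_1a_\xi\le4(\nu+\nu_\xi)\le C\eta^3\theta^2. \tag{17}$$

Define $H=\sum_{k\in J}\sigma_k(\sigma_k+\gamma_k)^{-1}u_ku_k^\top$. By (17), $\|(U-H)\zeta_\xi\|\le C\eta\theta$. Also $\|U^\perp\zeta_\xi\|=\|U^\perp Fa_\xi\|\le2\eta\theta$. With (16), we obtain

$$\|(I-H)e_\xi\|\le C\eta\qquad\text{for all }\xi\in\{-1,1\}^D. \tag{18}$$

*Step 4: the retained noise.* We have $H(E-A)=(U-H)\widehat Z$, so $\|HEQ^\perp\|_F\le\delta$. By (15) and $H=HU$, also $\|H\Pi^\perp E\|_F\le C\delta/\eta$. Thus

$$\|H\Pi EQ^\perp\|_F\le C\eta^2\sqrt{DL}.$$

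Now $\Pi E=\sqrt{D/n}\,X\Psi$. Split $\Psi=\Psi'+\Psi''$, where $\Psi'$ keeps the entries of magnitude at most $\eta^{-1/2}$. Each column of $\sqrt{D/n}\,X\Psi'$ is $\sqrt{D/\eta}$ times a convex combination of the $e_\xi$. Moreover, $\|\Psi''\|_F^2\le\eta\sum\Psi_{lj}^4\le C\eta DL$. By (18),

$$\|(I-H)\Pi E\|_F\le C\sqrt{\eta DL}.$$

The last two displays give $\|\Pi EQ^\perp\|_F\le C\sqrt{\eta DL}$. For small $\eta$, this contradicts $\mathcal G_{\xi_0}$. ∎

Theorem 3 covers Schatten norms, Ky Fan norms, the spectral elastic net and their sums. Its bound is attained by the nuclear norm: apply Theorem 2(b) with the projector $0$ or $\Pi$.

**Remark 2.** The lower-bound proofs control $\|\Delta\|_F+\|A\|_F$. They therefore also apply to the unmodified Poisson loss, provided $\sum_{i,j}\{g_j'(\widehat z_{ij})-g_j'(z_{ij}^*)\}^2$ is added to the squared error.

The last theorem shows that convexity cannot be dropped from Theorem 3. It uses a joint low-rank fit of covariates and responses, an idea found in principal covariates regression (de Jong and Kiers, 1992) and collective factorization (Singh and Gordon, 2008). Its rate is the familiar one for reduced-rank regression (Bunea et al., 2011).

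**Theorem 4.** *Suppose Assumptions 1–4 hold. Let $F$ have $k$ orthonormal columns, let $\Pi=FF^\top$, and suppose $\operatorname{rank}(Z^*)\le r$ with $1\le r\le k$. In (3), take $\Phi(M)=\sum_{l>r}\sigma_l^2(M)$, $\rho=1$ and $\tau\ge n^4$. For each $\eta\in(0,1)$, with probability at least $1-\eta-C/L$, every global minimizer satisfies*

$$\|\widehat Z-Z^*\|_F^2\le C\eta^{-2}r(k+L)+C\|\Pi^\perp Z^*\|_F^2.$$

*Proof.* By the Eckart–Young theorem,

$$\Phi([F,Z])=k-r+\min_U\{\|\Pi^\perp U\|_F^2+\|U^\perp Z\|_F^2\},$$

where $U$ ranges over projectors of rank $r$. Let $U$ attain the minimum for $\widehat Z$, with value $\omega^2$. The minimum is zero for $Z_0=\Pi Z^*$. Put $a=\|\Pi^\perp Z^*\|_F$. Comparing $\widehat Z$ with $Z_0$ and using (4) and (5), we get

$$c\,q(\Delta)^2+\tau\omega^2\le Ca^2+\langle E,\widehat Z-Z_0\rangle. \tag{19}$$

Work on the event $\|E\|_F\le Cn$. Since $\|\Delta\|_F\le q(\Delta)+2\beta n$ and $a\le\beta n$, (19) gives $\|\widehat Z\|_F\le Cn$ and $\omega\le C/n$. The matrix $T=\widehat Z-\Pi U\widehat Z=\Pi^\perp U\widehat Z+U^\perp\widehat Z$ then satisfies

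$$\|T\|_F\le Cn\omega\le C,\qquad \langle E,T\rangle\le Cn^2\omega\le\tau\omega^2+C.$$

The matrix $M=\Pi U\widehat Z-Z_0$ has rank at most $2r$, satisfies $\Pi M=M$, and is within $a+C$ of $\Delta$. So (19) yields

$$q(\Delta)^2\le C\{a^2+1+\sqrt r\,\|\Pi E\|(\|\Delta\|_F+a+1)\}.$$

The second form of Lemma S2 now gives $\|\Delta\|_F^2\le C\{a^2+r(k+L)+r\|\Pi E\|^2\}$. Lemma S1(i) and Markov's inequality complete the proof. ∎

## 4 Synthetic Examples

We evaluate the results analytically in three models. All rates refer to mean squared error in probability, as $L\to\infty$ with $L\le n$, and we take $\rho=1$.

The minimax lower bounds use a standard argument. The Kullback–Leibler divergence between the laws of the data under $Z$ and $Z'$ is at most $\kappa_U\|Z-Z'\|_F^2/2$. Suppose a class contains all sums $\sum_{l\le m}\pm Z_l$, where $m\ge8$ and the $Z_l$ are orthogonal with Frobenius norms between two small constants. The Varshamov–Gilbert bound and Fano's method then give a minimax rate of at least $cm/(nL)$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

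**Example 1 (scale of the covariates).** Let $X^\top X=nI_D$ and $DL\le n$. Let $Z^*$ have rank one, with columns in the span of $X$ and $\theta^2=\|Z^*\|_F^2\asymp nL$. For $F=aX$ with $a\ge1$,

$$\mathcal E_\tau=\frac{\tau^2\theta^2}{a^2n+\tau^2+\theta^2}+DL\,\frac{a^2n}{a^2n+\tau^2}.$$

The first term increases with $\tau$. If $\tau^2\le a^2n$, the second term is at least $DL/2$. Otherwise the first is at least $cn\ge cDL$. By Theorem 1, the best error of (2) over $\tau$ is of order

$$\min(1/L,\ 1/a^2)+D/n.$$

Standardized covariates must thus be multiplied by more than $\sqrt L$ before they improve the rate. The regression rate $D/n$ requires a factor of order $\sqrt{n/D}$.

**Example 2 (a categorical covariate).** In the setting of Theorem 3, take all matrices of rank at most one with $\Pi Z=Z$ and $\|Z\|_\infty\le\beta$. By Theorems 2 and 3, the best rate over convex $\Phi$ and all features of the covariate is $\min(1/L,D/n)$.

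Theorem 4 gives the rate $(D+L)/(nL)$. This is minimax: take the $Z_l$ to be constant on the $D$ groups of rows, or on the $L$ columns, whichever are more numerous, and zero elsewhere. For $D=L=\sqrt n$, the best convex concatenation has error $n^{-1/2}$, while the minimax rate is $n^{-1}$.

**Example 3 (nonlinear dependence).** Let $x_i=i/n$ and $z_{ij}=f(x_i)v_j$, with $|v_j|\le1$. The function $f$ ranges over the Hölder ball of smoothness $\alpha\ge1/2$ and radius $\beta$ on $[0,1]$, where the Hölder norm includes the supremum norm. Call this class $\mathcal Z_\alpha$. Constants may now depend on $\alpha$.

Piecewise polynomials on $m$ equal intervals give a projector of rank at most $\lceil\alpha\rceil m$ with $\|\Pi^\perp Z\|_F^2\le CnLm^{-2\alpha}$ on the class.

For the converse, fix a smooth $\varphi$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $m\le n/4$, let $Z_l$ have entries $cm^{-\alpha}\varphi(mx_i-l+1)$, $l\le m$. These matrices occupy disjoint rows, have squared norms of order $nLm^{-2\alpha-1}$, and all sums $\sum\pm Z_l$ lie in $\mathcal Z_\alpha$. If $\operatorname{rank}(\Pi)\le m/2$, averaging over the signs produces a sum $Z$ with $\|\Pi^\perp Z\|_F^2\ge cnLm^{-2\alpha}$.

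Taking $m\asymp n^{1/(2\alpha+1)}$, and comparing with $\Pi=0$, gives

$$\mathcal W(\mathcal Z_\alpha)\asymp\min\{n,\ Ln^{1/(2\alpha+1)}\}.$$

By Theorem 2, the best rate of (2) over all appended matrices is

$$\min\{L^{-1},\ n^{-2\alpha/(2\alpha+1)}\}.$$

This is the better of ignoring the covariate and smoothing each item separately.

Now take $m\asymp(nL)^{1/(2\alpha+1)}$ with $m\le n/4$. Theorem 4 gives the rate

$$n^{-1}+(nL)^{-2\alpha/(2\alpha+1)}.$$

It is minimax, by the argument above applied to these $Z_l$ or to the $L$ columns. For Lipschitz $f$ and $L=\sqrt n$, the concatenated nuclear norm attains at best $n^{-2/3}$, while the minimax rate is $n^{-1}$.

## 5 Conclusion

Under Assumptions 1–4, formula (1) gives the order of the error of the softly constrained concatenation estimator for $\tau\ge\tau_0$ and ranks satisfying (6). With standardized covariates and strong factors, the bound of Mao et al. (2024) can be sharpened to $r/L+D/n$, but not below $r/L$. Rescaled features can do better, at a price of $L$ parameters for each feature direction. For a balanced categorical covariate, no convex function of the singular values improves on this trade-off, while a nonconvex one reaches the minimax rate.

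We have not treated informative designs or response probabilities that tend to zero, and Theorem 4 makes no computational claim. It remains open whether the lower bound of Example 3 extends from the nuclear norm to other convex penalties.

## Supplementary Materials

Lemmas S1 and S2 hold under Assumptions 1–4. Lemma S3 is deterministic.

**Lemma S1.** *Let $\Pi$ and $Q$ be fixed projectors on $\mathbb R^n$ and $\mathbb R^L$, of ranks $k\ge1$ and $l$.*

*(i) $\mathbb E\|\Pi E\|\le C\sqrt{k+L}$. With probability at least $1-C/n$, $\|E\|\le C\sqrt n$.*

*(ii) With probability at least $1-C/n^2$, $\|\Pi EQ\|\le C(\log n)\sqrt{k+l+\log n}$.*

*(iii) If $l\ge L/2$, then with probability at least $1-C/(kL)$, $ckL\le\|\Pi EQ\|_F^2\le CkL$.*

*Proof.* Condition on $R$. The entries of $E$ are independent and centered, with variances in $[cr_{ij},C]$. They have uniformly exponential tails, because $\mathbb E\exp[t\{y_{ij}-g_j'(z_{ij}^*)\}]\le\exp(\kappa_Ut^2/2)$ for $|t|\le\epsilon_0$.

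Vershynin (2011, Theorem 1.1) shows that $\mathbb E\|SE\|\le C(\sqrt k+\sqrt L)$ whenever $S$ is a fixed $k\times n$ matrix with $\|S\|\le1$ and $E$ has independent centered entries with bounded fifth moments. This gives the first claim.

Truncate the entries at $C\log n$ and center them again, obtaining $E'$. With probability at least $1-n^{-2}$, $\|E-E'\|_F\le1$. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Applying this after rescaling to $\|E'\|$, whose mean is at most $C\sqrt n$, completes (i).

For unit vectors $u,v$, Hoeffding's inequality gives $\mathbb P(|u^\top E'v|>x)\le2\exp(-cx^2/\log^2n)$. A union bound over $1/4$-nets of the unit spheres in the two ranges, of sizes at most $9^k$ and $9^l$, gives (ii).

Finally, $\|\Pi EQ\|_F^2$ is the quadratic form of a projector of rank $kl$ in the entries of $E$. Its conditional variance is at most $Ckl$, and its conditional mean lies between $c\sum r_{ij}\Pi_{ii}Q_{jj}$ and $Ckl$. The sum has mean at least $p_{\min}kl$ and variance at most $kl$. Two applications of Chebyshev's inequality give (iii). ∎

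**Lemma S2.** *Fix a projector $\Pi$ of rank $k\ge0$ and an integer $s\ge0$. Consider either*

$$\mathcal S=\{M:\operatorname{rank}(\Pi^\perp M)\le s\},\quad d=kL+sn,$$

*or*

$$\mathcal S=\{M:\Pi M=M,\ \operatorname{rank}(M)\le s\},\quad d=s(k+L).$$

*With probability at least $1-e^{-d}$, and surely if $d=0$, every $M\in\mathbb R^{n\times L}$ satisfies*

$$\|M\|_F\le C\{q(M)+\operatorname{dist}_F(M,\mathcal S)+\sqrt d\}.$$

*Proof.* If $d=0$, then $\mathcal S=\{0\}$ and the claim is immediate. Otherwise fix $M$. If the entries of magnitude above $4\beta$ carry half of $\|M\|_F^2$, then $q(M)^2\ge\|M\|_F^2/8$. If not, apply Chernoff's bound to the sum of $r_{ij}M_{ij}^2$ over the remaining entries. In both cases, for a constant $c_1>0$,

$$\mathbb P\{q(M)<c_1\|M\|_F\}\le\exp(-c\|M\|_F^2).$$

The $n_1\times n_2$ matrices of rank at most $s$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(n_1+n_2+1)s}$ (Candès and Plan, 2011, Lemma 3.1). Together with the volume bound for Euclidean balls, this shows that each shell $\{M\in\mathcal S:t\le\|M\|_F\le2t\}$ contains a $c_1t/2$-net of size at most $e^{Cd}$.

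Take a union bound over these nets for $t=2^j\sqrt{C'd}$, $j\ge0$. For large $C'$, the failure probability is at most $e^{-d}$. Since $q$ is 1-Lipschitz, we obtain $q(M)\ge c_1\|M\|_F/4$ for all $M\in\mathcal S$ with $\|M\|_F^2\ge C'd$. A second use of the Lipschitz property gives the claim for arbitrary $M$. ∎

**Lemma S3.** *Use the notation of Theorem 1 and its proof. The following hold for all $Z$.*

*(i) The map $S\mapsto\tau S(\tau^2I+S^\top S)^{-1/2}$ is 1-Lipschitz in the Frobenius norm. With $s_l=\sigma_l(B^{1/2}Z)$,*

$$b(Z)=\tau^2\|\Theta(Z)\|_F^2=\sum_l\frac{\tau^2s_l^2}{\tau^2+s_l^2}.$$

*In particular, $\tau\Theta$ and $\sqrt b$ are 1-Lipschitz.*

*(ii) $b(Z)\le2\|(I-H_Z)Z\|_F^2$. For every $T$ with $n$ rows,*

$$\tfrac12\|P^{1/2}T\|_F^2\le\|H_ZT\|_F^2\le\|P^{1/2}T\|_F^2+\|\Theta(Z)^\top B^{1/2}T\|_F^2.$$

*(iii) Let $0<\eta\le1$, and let $k$ count the eigenvalues of $K$ above $\eta^2\tau^2$. Then*

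$$kL\le2V/\eta^2,\qquad \sum_l\min\{\tau^2,\sigma_l^2(\Pi_k^\perp Z)\}\le4b(Z).$$

*Proof.* For symmetric matrices $S_1,S_2$ with eigenpairs $(a_i,u_i)$ and $(a_j',u_j')$,

$$\|f(S_1)-f(S_2)\|_F^2=\sum_{i,j}\{f(a_i)-f(a_j')\}^2\langle u_i,u_j'\rangle^2.$$

So a 1-Lipschitz $f$ acts as a 1-Lipschitz matrix map. Apply this to the odd function $f(x)=\tau x/\sqrt{\tau^2+x^2}$ and the dilation $\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$ to get the first claim.

The Woodbury identity gives

$$B_Z:=\tau^2(\Omega_Z^2+\tau^2I)^{-1}=B-B^{1/2}\Theta(Z)\Theta(Z)^\top B^{1/2}.$$

Computing $b(Z)=\operatorname{tr}(Z^\top B_ZZ)$ completes (i).

The inequalities $x^2+\tau^2\le(x+\tau)^2\le2(x^2+\tau^2)$ for $x\ge0$ give

$$B_Z\preceq2(I-H_Z)^2,\qquad \tfrac12(I-B_Z)\preceq H_Z^2\preceq I-B_Z.$$

Since $I-B_Z=P+B^{1/2}\Theta(Z)\Theta(Z)^\top B^{1/2}$, part (ii) follows.

For (iii), the top $k$ eigenvalues of $P$ are at least $\eta^2/2$. Also $\Pi_k^\perp\preceq2B$, so $\sigma_l^2(\Pi_k^\perp Z)\le2s_l^2$. Finally, $\min(\tau^2,2s_l^2)\le4\tau^2s_l^2/(\tau^2+s_l^2)$. ∎
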